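\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[shortlabels]{enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\lft}{\triangleleft}
\newcommand{\rgt}{\triangleright}

\title{\LARGE \bf Complexity Certification of Active-Set Methods for All MPC
Horizons at Once, up to Arbitrarily Small Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact complexity certification of active-set solvers in model predictive control (MPC) treats one prediction horizon $N$ at a time, and the number of regions it enumerates can grow faster than exponentially with $N$. We show that one finite computation can certify every horizon. The setting is time-invariant linear-quadratic MPC with bounded parameters, preview included, and a positive termination tolerance. We cover the cold-started dual method under hard state and input constraints, given a Riccati terminal cost and uniform strict feasibility, and the primal method for stable plants with input bounds. For every $\delta>0$ we construct a max-plus matrix whose powers give, in $O(\log N)$ operations, an iteration bound that the solver never exceeds and that is attained by a run with residuals at most $\delta$. The matrix does not depend on $N$, although its size is exponential in a polynomial of the inverse tolerances. The key step is that each constraint enters the working set a number of times bounded independently of $N$, with no assumption of linear independence. The residual cannot be removed: for $\delta=0$ it is undecidable whether the iteration count of the primal method is bounded or equals $N+1$.
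\end{abstract}

\section{INTRODUCTION}
A linear model predictive controller solves a quadratic program (QP) in every sampling period. The data depend on the state and on references, so the controller is described by a multi-parametric QP (mpQP). Real-time use calls for a bound on the solver's effort that holds for all parameters. It also calls for knowing how this bound depends on the prediction horizon $N$, which the designer has to choose.

Active-set methods, such as the dual methods in \cite{gi,daqp}, are widely used for these QPs. Their worst case is exponential \cite{km,dm}. For nonnegative least squares there are bounds that are polynomial in the dimensions and in condition measures of the data \cite{fkv}, but these do not identify the worst case of a given controller. Some interior-point methods, by comparison, have an iteration count that is known in closed form for every problem size \cite{eiqp}.

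Exact certification finds the worst case of a given mpQP by partitioning the parameter set according to the sequence of working sets \cite{zjm,cb}. Arnstr\"om and Axehill \cite{aa} unified this approach for primal and dual methods, and it has since been extended to numerical errors \cite{lpp} and to execution times \cite{wcet}. These methods fix $N$ and enumerate the sequences. A recent application with $N=15$ produced over a million regions \cite{quad}, and already $N$ decoupled constraints with previewed right-hand sides can be handled in all $N!$ orders. \emph{Optimal} active sets can be built up stage by stage \cite{mm}, but we know of no corresponding result for the path that a solver takes to them.

The main contribution of this paper is that, for the two classes of MPC problems in Proposition~\ref{prop:mpc} and a positive termination tolerance, all horizons can be certified together. Let $K_\delta(N)$ be the worst-case iteration count when the equations and tests of the solver hold up to a residual $\delta$. For all sufficiently small $0\le\delta<\delta'$, one finite computation yields a formula $K(N)$ with
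\[
K_\delta(N)\le K(N)\le K_{\delta'}(N)\quad\text{for every }N,
\]
which is evaluated in $O(\log N)$ operations (Theorem~\ref{thm:main}). This holds even if the number of parameters grows with $N$. The gap cannot be closed in general, because the growth rate of $K_0(N)$ for the primal method cannot be approximated by any algorithm (Theorem~\ref{thm:undec}). The latter result concerns a single solve, unlike the undecidability of closed-loop stability shown in \cite{lofberg}. Our results say what is computable and how the cost scales with $N$. The constants are far too large for direct implementation.

The difficulty is that the solver is not local. It selects the largest violation over the whole horizon, and nearly dependent constraints can carry a change of the multipliers across many stages. Results on exponential decay of sensitivity \cite{saz} exclude this through uniform linear independence. We prove without such a condition that each constraint enters the working set only a bounded number of times (Theorem~\ref{thm:local}).

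Several tools are adapted from other fields. The locality proof uses Caccioppoli's cutoff estimate, together with the weighted-energy idea that bounds the number of changes per site in majority dynamics \cite{gh}. The certificate uses crossing sequences \cite{hennie}, compressed in a way related to typical sequences \cite{bk} and priority embeddings \cite{hss}. Accepting an arbitrarily small relaxation to gain decidability follows \cite{gac}.

Section~\ref{sec:prelim} defines the problems, the algorithm and the residual model. Section~\ref{sec:prop} proves locality, which Section~\ref{sec:cert} turns into the certificate. Section~\ref{sec:undec} treats the exact case.

\section{Preliminaries}\label{sec:prelim}
\subsection{Stagewise mpQPs}
For each horizon $N$ we consider
\begin{equation}\label{eq:qp}
\underset{0\le z\le U}{\text{minimize}}\quad \tfrac12 z^THz+f(\theta)^Tz,\qquad H=MM^T,
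\end{equation}
with gradient $g(z)\triangleq Hz+f(\theta)$. The matrix $H$ may be singular. The rows of $M$, called \emph{indices}, and its columns are grouped into $N$ stages of fixed size. The distance between the stages of $i$ and $m$ is denoted $d(i,m)$. The map $f$ is affine in
\[
\theta=(\theta_0,\theta_1,\dots,\theta_N)\in\Theta_0\times\Theta^N,
\]
where $\Theta_0$ and $\Theta$ are bounded rational polyhedra. Here $\theta_0$ holds the initial state and constant references, and $\theta_k$ holds any preview for stage $k$.

The bounds $U>0$, the feasible starting point $z^0$ and the initial working set are the same in every stage, and their finite entries are rational. The initial reduced Hessian is nonsingular. The constants in the following assumptions are known and independent of $N$ and $\theta$.

\begin{assumption}[Decay]\label{as:decay}
$|M_{im}|\le c\rho^{d(i,m)}$ with $0<\rho<1$, and $\|f(\theta)\|_\infty\le c$.
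\end{assumption}

\begin{assumption}[Time invariance]\label{as:ti}
Given a rational $\eta>0$, one can compute an integer $r$ and a rational affine map $\tilde g$ of $(z,\theta)$ with $\|\tilde g-g\|_\infty\le\eta(1+\|z\|_\infty)$. Stage $k$ of $\tilde g$ involves only $\theta_0$ and the stages within distance $r$ of $k$. Up to a shift, its formula depends only on $\min(k-1,r)$ and $\min(N-k,r)$. Both $r$ and the computing time are polynomial in $1/\eta$.
\end{assumption}

\begin{assumption}\label{as:type}
One of the following holds.
\begin{itemize}
\item[(P)] $U$ is finite.
\item[(D)] $U=\infty$, $z^0=0$ and all bounds start in the working set. There are $\beta,s>0$ such that, for all $N$ and $\theta$, some $\hat v$ satisfies $\|\hat v\|_\infty\le\beta$ and $M\hat v+s\mathbf 1\le f(\theta)$.
\end{itemize}
\end{assumption}

To relate this to MPC, let $\xi_k=(x_k,u_k)$ and consider
\begin{equation}\label{eq:mpc}
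\begin{aligned}
\text{minimize}\ \ &\sum_{k=1}^N\big(\tfrac12\xi_k^TQ\xi_k+q_k^T\xi_k\big)+\tfrac12x_{N+1}^TPx_{N+1}\\
\text{subject to}\ \ &x_{k+1}=Ax_k+Bu_k+e_k,\quad C\xi_k\le\bar y_k .
\end{aligned}
\end{equation}
Here $Q,P\succeq0$, the input block $Q_{uu}$ is positive definite, $x_1$ is affine in $\theta_0$, and $(q_k,e_k,\bar y_k)$ is a fixed affine function of $(\theta_0,\theta_k)$. The data are rational, except for $P$ in case (ii) below.

\begin{proposition}\label{prop:mpc}
Assumptions~\ref{as:decay}--\ref{as:type} hold for
\begin{enumerate}[(i)]
\item the condensed form of \eqref{eq:mpc}, if $A$ is Schur stable and the constraints are fixed lower and upper bounds on all inputs;
\item the cold-started dual of \eqref{eq:mpc}, if $P$ is the stabilizing solution of the algebraic Riccati equation and, for some $s>0$ and all $N$ and $\theta$, there is a trajectory with $C\xi_k\le\bar y_k-s\mathbf1$ that is bounded uniformly in $k$, $N$ and $\theta$.
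\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(i) Let $z$ be the input sequence minus its lower bound. Let $M^T$ map $z$ to the zero-state response of $Q^{1/2}\xi_k$ and $P^{1/2}x_{N+1}$, padded with zeros to equal stage sizes. The gradient results from a forward recursion with matrix $A$ and a backward recursion with matrix $A^T$. Both are stable and time invariant. This gives Assumption~\ref{as:decay}, and truncating them after $O(\log(1/\eta))$ steps gives Assumption~\ref{as:ti}. Case (P) holds.

(ii) The unconstrained optimal policy is $u_k=F_\infty x_k+\kappa_k$, where $A+BF_\infty$ is stable and $\kappa_k$ results from a backward recursion with matrix $(A+BF_\infty)^T$. Put
\[
v_k=(Q_{uu}+B^TPB)^{1/2}(u_k-F_\infty x_k-\kappa_k).
\]
Completing squares turns \eqref{eq:mpc} into minimizing $\frac12\|v\|^2$ subject to $Mv\le f(\theta)$, whose dual is \eqref{eq:qp} with $U=\infty$. Here $M$ is the block Toeplitz matrix of a stable system, and $f(\theta)$ is the slack of the unconstrained optimum. Assumptions~\ref{as:decay} and~\ref{as:ti} follow as in (i), after rounding coefficients to rationals. The strictly feasible trajectory provides $\hat v$.
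\end{IEEEproof}

We call the last condition in (ii) \emph{uniform strict feasibility}. Case (ii) allows unstable plants and any number of hard state and input constraints per stage.

\subsection{The active-set algorithm}
For an index at its lower or upper bound, put $\sigma_i=1$ or $\sigma_i=-1$, respectively. Its \emph{violation} is $a_i\triangleq-\sigma_ig_i$, the negative of its multiplier. Algorithm~\ref{alg:as} is the method certified in \cite{aa}, including its singular step, written for \eqref{eq:qp}. In case (D) it is the Goldfarb--Idnani method with the most-violated-constraint rule, see \cite[Sec.~V]{aa}. Releasing an index then means that an MPC constraint enters the working set of that method. Throughout, the tolerance $\epsilon\in(0,1]$ is rational.

\begin{algorithm}[H]
\caption{Active-set method for \eqref{eq:qp}}\label{alg:as}
\begin{algorithmic}[1]
\Loop
\State $F\gets$ indices outside the working set $\mathcal W$; \ $p\gets0$
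\If{$H_{FF}\succ0$} $p_F\gets-H_{FF}^{-1}g_F$
\Else{} choose $p_F\in\ker H_{FF}$ with $g^Tp<0$
\EndIf
\If{$H_{FF}\succ0$ and $z+p$ is feasible}
\State $z\gets z+p$
\If{$a_i\le\epsilon$ for all $i\in\mathcal W$} \Return $z$
\Else{} release an $i\in\mathcal W$ with largest $a_i$
\EndIf
\Else{} move along $p$ to the first blocking bound, and add it to $\mathcal W$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Runs with residuals}
Each index has a \emph{status}. It is \emph{fixed} at a bound, \emph{pending} after a release, or \emph{free}. A pending index keeps its sign $\sigma_i$, and no index is pending initially. A \emph{word} is a finite sequence of the following letters:
\begin{itemize}
\item $\mathsf{release}(i)$ makes a fixed index pending;
\item $\mathsf{settle}(i)$ makes a pending index free;
\item $\mathsf{fix}(i)$ fixes a free index at a named finite bound, or a pending index at the bound opposite to the one it left;
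\item $\mathsf{stop}$ occurs exactly once, at the end.
\end{itemize}
Each letter carries a \emph{level} $h$. The level is finite and at least $\epsilon$ for a release, $\epsilon$ for $\mathsf{stop}$, and $\infty$ otherwise. The \emph{count} $|w|$ of a word is one plus the number of its release and fix letters.

\begin{definition}\label{def:run}
A word that respects the statuses is a \emph{$\delta$-run} for $\theta$ if its letters $j=1,2,\dots$ have \emph{witnesses} $z^j$ and \emph{clock values} $1\ge t_1\ge t_2\ge\dots\ge0$ with the following properties. The clock is zero at every release and at $\mathsf{stop}$. With $g^j\triangleq g(z^j)-t_jg(z^0)$ and $a^j_i\triangleq-\sigma_ig^j_i$, every index $i$, taken with its status just before letter $j$, satisfies:
\begin{enumerate}[(R1)]
\item $0\le z^j_i\le U_i$, and $z_i^j$ is at the named bound if $i$ is fixed or the letter fixes it;
\item $|g^j_i|\le\delta$ if $i$ is free or the letter settles it;
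\item $h_j=\infty$, $a^j_i\ge-\delta$ and $\sigma_i(z^j_i-z^{j-1}_i)\ge0$ if $i$ is pending;
\item $a^j_i\le h_j+\delta$ if $i$ is fixed, and $a^j_i\ge h_j-\delta$ if the letter releases it.
\end{enumerate}
$K_\delta(N)$ is the supremum of $|w|$ over all $\theta$ and all $\delta$-runs $w$.
\end{definition}

Thus a $\delta$-run satisfies the stationarity equations, the selection rule and the termination test up to $\delta$. By (R3), at most one index is pending at a time. The clock describes the phase before the first release, which is the source of the quadratic inequalities in \cite{aa}. The model is related to that of \cite{lpp}, but it bounds residuals rather than errors in the computed quantities.

We say that an execution of Algorithm~\ref{alg:as} has a \emph{tie} in two situations. The first is that, in a termination test, the largest violation equals $\epsilon$, or exceeds it and is attained twice. The second is that, at some point of a step, a free index lies on a bound or a pending index lies on its opposite bound, apart from one blocking index at the end of a blocked step.

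\begin{lemma}\label{lem:exact}
Every execution of Algorithm~\ref{alg:as} yields a $0$-run whose count is the number of iterations. If the execution has no tie, there is no other $0$-run for that $\theta$.
\end{lemma}
\begin{IEEEproof}
Record $\mathsf{fix}$ for each blocked step. For each full step, record $\mathsf{settle}$ if an index is pending, followed by $\mathsf{release}$ or $\mathsf{stop}$. The witness is the new iterate, and the level of a release is the released violation. Before the first release $H_{FF}\succ0$, and a step of length $\alpha$ multiplies $g_F$ by $1-\alpha$. Let the clock be the product of these factors, and zero from the first full step on.

Let $l$ be pending and $F'=F\setminus\{l\}$. Then $H_{F'F'}\succ0$, since $F'$ is contained in the set $F$ of the last full step. Inductively $g_{F'}=0$ and $a_l>0$. Either choice of direction has $(Hp)_{F'}=0$, so $p_l\ne0$. Hence a kernel vector can be oriented as required, and descent means $\sigma_lp_l>0$. A singular step is blocked because the objective is bounded below. A blocked step preserves $g_{F'}=0$ and multiplies $a_l$ by a positive factor. This proves (R1)--(R4). The objective decreases strictly from one release to the next, so the execution is finite.

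Conversely, suppose that a $0$-run agrees with the execution so far. By the nonsingularity just noted, (R1)--(R3) and the monotonicity of the clock confine the next witness to the segment traversed by the current step. Without ties, only the letter recorded above is then possible, with the same witness and level.
\end{IEEEproof}

\section{Properties of runs on long horizons}\label{sec:prop}
In this section $O(\cdot)$ hides computable constants that depend only on the stage sizes, on $U$, and on the constants in Assumptions~\ref{as:decay} and~\ref{as:type}. We write $v\triangleq M^Tz$. A function of the stage is applied to rows and columns of $M$ through their stages.

\subsection{Boundedness of the iterates}
We first show that no single multiplier can grow with the horizon.

\begin{lemma}\label{lem:bounded}
There is a $Z=O(1)$ such that $z^0$ and all witnesses of all $\delta$-runs satisfy $\|z\|_\infty\le Z$, provided that $\delta\le s/2$ in case (D).
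\end{lemma}
\begin{IEEEproof}
Only (D) needs a proof. The first letter is then a release or $\mathsf{stop}$, so all clock values vanish. Let $z$ be a witness, $y=v+\hat v$ and $Y=\|y\|_\infty$. If $z_i>0$, then $i$ is free or pending, so $g_i\le\delta$ and
\[
(My)_i\le g_i-s\le-s/2 .
\]
Fix a stage $k_0$ and put $\omega_k=e^{-\gamma|k-k_0|}$ with $0<\gamma\le\gamma_0\triangleq\frac12\ln(1/\rho)$. For $d=d(i,m)$ we have $|\omega_m-\omega_i|\le\omega_i\gamma d\rho^{-d/2}$. Hence $\sum_m|M_{im}||\omega_m-\omega_i|\le c_1\gamma\omega_i$ for a constant $c_1$. With $\gamma=\min\{\gamma_0,s/(4c_1(1+Y))\}$,
\[
\begin{aligned}
\sum_m\omega_mv_my_m&=\sum_iz_i\sum_mM_{im}\omega_my_m\\
&\le\sum_i\omega_iz_i\big((My)_i+c_1\gamma Y\big)\le-\frac s4\sum_i\omega_iz_i .
\end{aligned}
\]
Since $v_my_m\ge(y_m^2-\beta^2)/2$ and $\sum_m\omega_m=O(1/\gamma)$,
\[
\frac12\sum_m\omega_my_m^2+\frac s4\sum_i\omega_iz_i=O(1+Y).
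\]
Taking $k_0$ where $|y_m|=Y$ gives $Y^2=O(1+Y)$, so $Y=O(1)$. Taking $k_0$ to be the stage of $i$ then gives $z_i=O(1)$.
\end{IEEEproof}

By Assumption~\ref{as:decay}, $\|v\|_\infty$ and $\|g\|_\infty$ are also $O(1)$ at all witnesses.

\subsection{Locality of the working-set changes}
In an exact run, each release lowers the objective by $\Omega(\epsilon^2)$, so there are $O(N/\epsilon^2)$ releases. This elementary bound still allows a few constraints to be released $\Omega(N)$ times, driven by changes elsewhere. The next theorem excludes that.

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{as:decay} and~\ref{as:type} there are computable $\delta_0=\Omega(\epsilon^4)$ and $n_\epsilon=O(\epsilon^{-4})$ such that, for all $N$, $\theta$ and $\delta\le\delta_0$, no $\delta$-run releases an index more than $n_\epsilon$ times.
\end{theorem}
\begin{IEEEproof}
The integer $R$ is chosen at the end. Let $\delta_0$ be the least of $R^{-2}$, $\epsilon/4$ and, in case (D), $s/2$. Given a run, let $I$ be a set of at most $R$ consecutive stages that contains the largest number $n^*$ of releases. Put
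\[
\psi_k=\max\{0,1-\operatorname{dist}(k,I)/R\},\qquad\Phi=\operatorname{diag}(\psi^2).
\]
The support $J$ of $\psi$ has at most $3R$ stages. We use the potential
\[
V(z)\triangleq z^T\Phi g(z)-\tfrac12v^T\Phi v,
\]
which is $O(R)$ in absolute value at all witnesses.

\emph{Step 1: Pairs of witnesses.}
From the first release on, select the letters whose index lies in $J$. An index has at most as many settle letters as releases, and at most one more fix letter than releases. The number of selected letters is therefore
\begin{equation}\label{eq:count}
n_J\le9n^*+O(R).
\end{equation}
Let $z,z'$ be the witnesses of two consecutive selected letters. Denote differences by $\Delta$, as in $\Delta z=z'-z$, and midpoints by a bar. Any number of other letters may lie in between, but the statuses in $J$ are constant there.

A fixed index in $J$ has $\Delta z_i=0$, and a free one has $|g_i|,|g_i'|\le\delta$. If an index $l$ in $J$ is pending, let $a,a'\ge-\delta$ be its two violations and put
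\[
\zeta=\sigma_l\Delta z_l\ge0,\qquad G=\psi_l^2\zeta\,(a+a')/2 .
\]
Otherwise put $\zeta=G=0$. Since $\delta R\le1/R$, we have $G\ge-O(1/R)$ and
\begin{align}
\bar g^T\Phi\Delta z&=-G+O(1/R),\label{eq:comp1}\\
\Delta z^T\Phi\Delta g&=\psi_l^2\zeta(a-a')+O(1/R).\label{eq:comp2}
\end{align}

\emph{Step 2: Change of the potential.}
Define $S=\Delta v^T\Phi\Delta v$ and $\Gamma(x)=x^T(\Phi M-M\Phi)\Delta v$. For $d=d(i,m)$,
\[
|\psi_i^2-\psi_m^2|\le2\psi_md/R+d^2/R^2,
\]
and the left side vanishes unless $i$ or $m$ lies in $J$. If $\|x\|_\infty\le Z$, Assumption~\ref{as:decay} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:comm}
\begin{aligned}
|\Gamma(x)|&\le O(1/R)\sum_m\psi_m|\Delta v_m|+O(1/R)\\
&\le O\big(\sqrt{S/R}\big)+O(1/R)\le S/8+O(1/R).
\end{aligned}
\end{equation}
Since $\Delta g=M\Delta v$, we have $S=\Delta z^T\Phi\Delta g-\Gamma(\Delta z)$. By \eqref{eq:comp2}, \eqref{eq:comm} and $a'\ge-\delta$,
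\begin{equation}\label{eq:S}
\tfrac78S\le\psi_l^2\zeta(a-a')+O(1/R)\le2G+O(1/R).
\end{equation}
The midpoint rule is exact for quadratic functions, so
\[
\Delta V=\bar g^T\Phi\Delta z+\bar z^T\Phi\Delta g-\bar v^T\Phi\Delta v=\bar g^T\Phi\Delta z+\Gamma(\bar z).
\]
Inserting \eqref{eq:comp1}, \eqref{eq:comm} and \eqref{eq:S} yields
\begin{equation}\label{eq:drop}
V(z)-V(z')\ge\tfrac57G-O(1/R).
\end{equation}
The error is thus paid once per selected letter, however much happens outside $J$.

\emph{Step 3: Gain from a release in $I$.}
If the pending index $l$ lies in $I$, then $1-\psi_m\le d(l,m)/R$, so
\[
|a-a'|=|(M\Delta v)_l|=O(\sqrt S+1/R).
\]
If $a>a'$, the first inequality in \eqref{eq:S} gives $(a-a')^2=O(\zeta(a-a')+1/R)$. In every case, therefore,
\begin{equation}\label{eq:slope}
a-a'\le O(\zeta+R^{-1/2}).
\end{equation}
Consider a release of such an $l$. Its violation starts at $3\epsilon/4$ or more. Follow the consecutive pairs until the violation is below $\epsilon/2$ for the first time or $l$ stops being pending, and let $n_l$ be the number of these pairs.

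If the violation has fallen below $\epsilon/2$, the differences $a-a'$ sum to at least $\epsilon/4$, and \eqref{eq:slope} applies. If not, the last letter cannot be $\mathsf{settle}(l)$, so it fixes $l$ at the opposite bound and $\sum\zeta=U_l$. In both cases $\sum\zeta\ge c_2\epsilon-O(n_lR^{-1/2})$ with a constant $c_2>0$. Each of these pairs has $(a+a')/2\ge\epsilon/8$, whence
\begin{equation}\label{eq:gain}
\sum G\ge c_2\epsilon^2/8-O(n_l\,\epsilon R^{-1/2}).
\end{equation}

\emph{Step 4: Summation.}
Different releases use disjoint sets of pairs, because only one index is pending at a time. Summing \eqref{eq:drop} over all pairs and using \eqref{eq:gain} gives
\[
\epsilon^2n^*\le O(R)+O(\epsilon R^{-1/2}+R^{-1})\,n_J .
\]
Insert \eqref{eq:count} and take $R=\lceil c_3/\epsilon^2\rceil$. For a sufficiently large constant $c_3$, the coefficient of $n^*$ on the right is at most $\epsilon^2/2$. Hence $n^*=O(R/\epsilon^2)=O(\epsilon^{-4})$.
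\end{IEEEproof}

\begin{remark}
For each fixed $N$, $K_\delta(N)=K_0(N)$ once $\delta$ is small enough. Indeed, Theorem~\ref{thm:local} leaves finitely many letter sequences, apart from their levels. Parameters, witnesses, clock values and finite levels range over compact sets, and (R1)--(R4) are closed conditions. Longest $\delta$-runs therefore have a $0$-run as a limit point when $\delta\to0$.
\end{remark}

\section{CERTIFICATION FOR ALL HORIZONS}\label{sec:cert}
Let $\otimes$ be the max-plus product, $(X\otimes Y)_{ij}=\max_k(X_{ik}+Y_{kj})$, on matrices with entries in $\mathbb N\cup\{-\infty\}$. This section proves the following result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:decay}--\ref{as:type} hold, and let $0\le\delta<\delta'$ be rational with $\delta\le\delta_0$. One can compute an integer $R$, a square matrix $T$, vectors $T^{\rm in}$ and $T^{\rm out}_0,\dots,T^{\rm out}_{R-1}$, and values $K(1),\dots,K(4R-1)$ such that, with
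\begin{equation}\label{eq:formula}
K(N)\triangleq1+T^{\rm in}\otimes T^{\otimes(\lfloor N/R\rfloor-4)}\otimes T^{\rm out}_{N\bmod R}
\end{equation}
for $N\ge4R$, every horizon satisfies
\begin{equation}\label{eq:sandwich}
K_\delta(N)\le K(N)\le K_{\delta'}(N).
\end{equation}
Moreover, $K(N)$ is the count of some $\delta'$-run. For fixed problem data, $T$ has at most $2^{\operatorname{poly}(1/\epsilon,\,1/(\delta'-\delta))}$ rows.
\end{theorem}

Repeated squaring evaluates \eqref{eq:formula} with $O(\log N)$ products of matrices of fixed size. For $\delta=0$, Lemma~\ref{lem:exact} shows that $K(N)$ bounds the iteration count of Algorithm~\ref{alg:as} for all parameters and all ways of breaking ties.

\subsection{Testing a word on windows}
We first replace Definition~\ref{def:run} by tests on short pieces of the horizon. Put $\eta=(\delta'-\delta)/9$, take $Z$ rational, and choose, independently of $N$:
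\begin{itemize}
\item a map $\tilde g$ of range $r$ from Assumption~\ref{as:ti}, with error at most $\eta$ for $\|z\|_\infty\le Z$;
\item finite rational grids in $\Theta_0$ and $\Theta$ such that rounding $\theta$ to them changes each entry of $\tilde g$ by at most $\eta$;
\item an integer $n_t\ge1$ with $\|g(z^0)\|_\infty\le\eta n_t$ for all $N$ and $\theta$;
\item a finite set $\mathcal H=\{\epsilon,\epsilon+\eta,\epsilon+2\eta,\dots\}\cup\{\infty\}$ that reaches beyond all finite levels of $\delta$-runs, which are bounded by (R4) and Lemma~\ref{lem:bounded};
\item an integer $R\ge\max\{1,r,2\Lambda Z/\eta\}$, where $\Lambda$ bounds $\sum_{i'}|H_{ii'}|\,d(i,i')$ for all $i$ and $N$.
\end{itemize}
The constant $\Lambda$ exists by Assumption~\ref{as:decay}. This $R$ is unrelated to the one in the proof of Theorem~\ref{thm:local}.

For $N\ge4R$, divide the stages into $L=\lfloor N/R\rfloor$ consecutive \emph{cells} of length $R$, appending the remainder to the last cell. \emph{Window} $b$, for $1\le b<L$, consists of cells $b$ and $b+1$. For $N<4R$, the whole horizon is a single window.

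Words now have levels in $\mathcal H$ and may contain \emph{idle} letters, which change no status and are not counted. These are $\mathsf{tick}$, of level $\infty$, and the \emph{placeholders} $\lft$ and $\rgt$, of any level. The clock value of a letter that is preceded by $n$ ticks is defined as $1-n/n_t$.

For $\theta$ on the grid, a window \emph{accepts} a word if:
\begin{enumerate}[a)]
\item The word has exactly $n_t$ ticks. For each index in the window, its letters respect its status, there are at most $3n_\epsilon+1$ of them, and its releases follow the last tick.
\item There are vectors $y^j$ with entries in $[0,Z]$ that satisfy (R1)--(R4) for the indices in the window, with $\tilde g$ in place of $g$ and $\delta+6\eta$ in place of $\delta$.
\end{enumerate}
Condition b) is a rational linear feasibility problem that involves only $\theta_0$, the window and its two neighboring cells. Different windows may use unrelated vectors $y^j$.

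Define $K(N)$ as the largest count of a word that all windows accept for one and the same grid parameter. We will show that this number is given by \eqref{eq:formula}.

\begin{lemma}\label{lem:glue}
$K(N)\ge K_\delta(N)$, and $K(N)$ is the count of a $\delta'$-run.
\end{lemma}
\begin{IEEEproof}
Take a $\delta$-run. For $n=1,\dots,n_t$, insert a tick before the first original letter with clock value at most $1-n/n_t$. No index is pending there. The witnesses of the two adjacent original letters both satisfy (R1) and (R2) for the statuses between them; at the start we use $z^0$ with clock value $1$. Give the tick the convex combination of these witnesses whose interpolated clock value is $1-n/n_t$.

Now use the clock defined by the ticks, replace $g$ by $\tilde g$, round $\theta$ to the grid, and round the levels down to $\mathcal H$. These changes add at most $\eta$, $2\eta$, $2\eta$ and $\eta$ to the residuals. By Lemma~\ref{lem:bounded} and Theorem~\ref{thm:local}, all windows accept the result.

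Conversely, let all windows accept a word, window $b$ with vectors $y^{j,b}$. Define a partition of unity as follows. At position $k=1,\dots,R$ of a cell $b$ with $1<b<L$, let $\varphi_b=k/R$ and $\varphi_{b-1}=1-k/R$. Let $\varphi_1=1$ on the first cell and $\varphi_{L-1}=1$ on the last. All other values are zero, and a single window has $\varphi_1\equiv1$. Then $\varphi_b$ is supported in window $b$, and $\sum_b|\varphi_b(i')-\varphi_b(i)|\le2d(i,i')/R$.

Put $z^j_i=\sum_b\varphi_b(i)y^{j,b}_i$. Then
\[
\begin{aligned}
&\Big|g_i(z^j)-\sum_b\varphi_b(i)g_i(y^{j,b})\Big|\\
&\quad=\Big|\sum_{i'}H_{ii'}\sum_b\big(\varphi_b(i')-\varphi_b(i)\big)y^{j,b}_{i'}\Big|\le\frac{2\Lambda Z}R\le\eta .
\end{aligned}
\]
For a given word and index $i$, (R1)--(R4) are convex conditions on $(z^{j-1}_i,z^j_i,g^j_i)$. They hold for each $b$ with $\varphi_b(i)>0$, and returning from $\tilde g$ to $g$ costs $2\eta$. The vectors $z^j$ thus satisfy them with residual $\delta+9\eta=\delta'$. Deleting the idle letters preserves (R1)--(R4) and leaves a $\delta'$-run with the same count.
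\end{IEEEproof}

\subsection{Summarizing the rest of the horizon}
A window still sees the levels of all letters, because the selection rule is global. We now compress this information to bounded length.

Let $J$ be a set of consecutive cells. To \emph{hide} a word outside $J$, replace each letter whose index lies to the left of $J$ by $\lft$, and each letter whose index lies to the right by $\rgt$, keeping the levels. To \emph{prune} a word, scan it from right to left and delete each placeholder whose level is at least that of the nearest surviving letter to its right. Let $\pi_J$ denote hiding followed by pruning. We write $\pi_b$ and $\pi_{b,b+1}$ for one cell and for a window.

A \emph{padding} of $w$ is obtained by inserting placeholders, each with a level at least that of the first letter of $w$ that follows it. Every word is a padding of its pruned version.

\begin{lemma}\label{lem:reduce}
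\leavevmode
\begin{enumerate}[(i)]
\item A word and its paddings have the same pruned version.
\item If $J'\subseteq J$, then $\pi_{J'}\circ\pi_J=\pi_{J'}$.
\item Window $b$ accepts $w$ if and only if it accepts $\pi_{b,b+1}(w)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) After a letter has been scanned, the nearest survivor has a level no higher than that letter. Each inserted placeholder is therefore deleted, and it does not affect the scan.

(ii) The word $w$ hidden outside $J$ is a padding of $\pi_J(w)$. This relation persists when both are hidden outside $J'$, so (i) applies.

(iii) Letters outside the window enter its test only through their levels, so hiding changes nothing. Deleting placeholders preserves acceptance. A placeholder inserted by padding can be given the vector $y^j$ of the next original letter. The statuses and the clock value are the same, and a higher level cannot violate (R3) or the first part of (R4).
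\end{IEEEproof}

The next lemma shows that summaries that agree on their overlaps always come from one global order of events.

\begin{lemma}\label{lem:merge}
Let the words $w_1,\dots,w_{L-1}$ satisfy $\pi_{b,b+1}(w_b)=w_b$ for all $b$, and $\pi_b(w_{b-1})=\pi_b(w_b)$ for $b\ge2$. Then some word $w$ satisfies $\pi_{b,b+1}(w)=w_b$ for all $b$.
\end{lemma}
\begin{IEEEproof}
We use induction, starting with $W=w_1$. Suppose that $W$ has no index to the right of cell $b$ and has the required images for windows $1,\dots,b-1$. By Lemma~\ref{lem:reduce}(ii), $\pi_b(W)=\pi_b(w_b)\triangleq\hat w$. The letters of $\hat w$ correspond to surviving letters of both $W$ and $w_b$. For each $\lft$ in $\hat w$ take the corresponding letter of $W$, and for each $\rgt$ take that of $w_b$. The other letters of $\hat w$ are common to both words.

Directly before each survivor, $W$ and $w_b$ each have a list of letters that $\pi_b$ deletes. Their levels are at least that of the survivor. Merge the two lists by repeatedly comparing their first remaining letters and taking one of higher or equal level. When one list is empty, append the rest of the other. Placing the merged lists before the chosen survivors gives a word $W'$.

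In $W'$, a letter from either list has a level at least that of the next letter from the other list, or of the survivor if there is no such letter.

Hide $W'$ outside a window $b'<b$. The chosen survivors then agree with those of $W$, and the letters from the lists of $w_b$ become placeholders. The result is a padding of $W$ hidden in the same way. Symmetrically, $W'$ hidden outside window $b$ is a padding of $w_b$. By Lemma~\ref{lem:reduce}(i), $W'$ has the required images for windows $1,\dots,b$. It has no index to the right of cell $b+1$.
\end{IEEEproof}

\subsection{The transfer matrix}
An \emph{edge} of window $b$ consists of grid values for $\theta_0$ and for the parameters of those cells $b-1,\dots,b+2$ that exist, together with an accepted word $w_b=\pi_{b,b+1}(w_b)$. For $b>1$, its \emph{tail} consists of $\theta_0$, the parameters of cells $b-1,b,b+1$, and $\pi_b(w_b)$. For $b<L-1$, its \emph{head} is defined in the same way with $b+1$ in place of $b$, using $\pi_{b+1}(w_b)$. Its \emph{weight} is the number of release and fix letters in cell $b$, or in both cells if $b=L-1$.

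\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
An accepted word of the form $\pi_{b,b+1}(w)$ has $O(Rn_\epsilon+n_t)$ letters that are not placeholders. Consecutive placeholders in it have strictly increasing levels, so its length is $O(|\mathcal H|(Rn_\epsilon+n_t))$. The numbers $R$, $n_t$ and $|\mathcal H|$ can be taken polynomial in $1/\eta$. Hence each window has at most $2^{\operatorname{poly}(1/\epsilon,1/\eta)}$ candidate edges, and each candidate is decided by one linear feasibility problem. The same enumeration, without placeholders, gives $K(N)$ for $N<4R$.

Let $N\ge4R$. A \emph{path} is a choice of one edge per window such that each head equals the next tail. By Lemma~\ref{lem:reduce}, a word $w$ accepted by all windows gives a path of weight $|w|-1$. Conversely, the parameters along a path are consistent. Lemma~\ref{lem:merge} and Lemma~\ref{lem:reduce}(iii) then give a word that all windows accept and whose count is one plus the weight. Thus $K(N)-1$ is the largest weight of a path.

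Since $R\ge r$, Assumption~\ref{as:ti} shows that the $L-4$ windows $2,\dots,L-3$ have the same edges up to a shift, whatever $N$ is. Let $T$ contain the largest weight of such an edge for each tail and head, and $-\infty$ if there is none. The edges of window $1$ do not depend on $N$ and give $T^{\rm in}$. The edges of the last two windows depend, up to a shift, only on $N\bmod R$, and together they give $T^{\rm out}_{N\bmod R}$. This proves \eqref{eq:formula}, and Lemma~\ref{lem:glue} gives the remaining claims.
\end{IEEEproof}

The construction is summarized in Algorithm~\ref{alg:cert}.

\begin{algorithm}[H]
\caption{Certification for all horizons}\label{alg:cert}
\begin{algorithmic}[1]
\State Compute $Z$, $n_\epsilon$, $\tilde g$, the grids, $n_t$, $\mathcal H$ and $R$
\For{the first, one interior and the last two windows, and each value of $N\bmod R$}
\State Enumerate the local grid parameters and pruned words
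\State Keep as edges those that the window accepts
\EndFor
\State Tabulate $K(N)$ for $N<4R$
\State \Return the table, $T^{\rm in}$, $T$ and $T^{\rm out}_0,\dots,T^{\rm out}_{R-1}$
\end{algorithmic}
\end{algorithm}

The matrix also determines the worst-case cost of an additional stage.

\begin{corollary}\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:main} one can compute rationals $\lambda$ and $\lambda_0$ such that $K_\delta(N)\le\lambda N+\lambda_0$ for all $N$, while $\limsup_{N\to\infty}K_{\delta'}(N)/N\ge\lambda$.
\end{corollary}
\begin{IEEEproof}
Regard $T$ as a weighted graph. Keep the nodes that lie on a walk from a finite entry of $T^{\rm in}$ to a finite entry of one of the vectors $T^{\rm out}$. Arbitrarily long walks of this kind exist, so a cycle remains. Let $\lambda R$ be the largest mean weight of a simple cycle. Splitting a walk into simple cycles and a simple path gives $K(N)\le\lambda N+\lambda_0$ with a computable $\lambda_0$. Repeating a best cycle gives $\limsup K(N)/N=\lambda$. Now apply \eqref{eq:sandwich}.
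\end{IEEEproof}

\section{Undecidability in the exact case}\label{sec:undec}
For each single $N$, the method of \cite{aa} is exact. We now show that exactness cannot be kept when all horizons are treated together.

\begin{theorem}\label{thm:undec}
Fix $\epsilon$. From a two-counter machine one can compute an MPC problem as in Proposition~\ref{prop:mpc}(i), with $Q\succ0$, a single parameter value and $z^0=0$, on which Algorithm~\ref{alg:as} has no tie for any $N$ and behaves as follows. If the machine halts from zero counters, then $K_0(N)$ is bounded. Otherwise $K_0(N)=N+1$ for all $N$.
\end{theorem}

Whether a two-counter machine halts from zero counters is undecidable \cite{minsky}. Hence no algorithm approximates $\limsup K_0(N)/N$ within a finite factor, or with an error below $1/2$. By the proof of Corollary~\ref{cor:rate}, Theorem~\ref{thm:main} is false for $\delta=\delta'=0$. The first step below combines Minsky's prime-power coding with the known use of timers of different rates \cite{alur}.

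\begin{IEEEproof}
\emph{Step 1: A timer automaton.}
Consider a finite automaton with two timers and state sequence $\alpha_1,\alpha_2,\dots$. Each state resets a subset of the timers, and $\alpha_1$ resets both. For $k\ge2$ and $c\in\{1,2\}$ put
\[
\tau_c(k)=k-\max\{j<k:\alpha_j\text{ resets timer }c\}.
\]
A nonhalting state $\alpha$ has a timer $c$, positive integers $p,q$, and successors $\alpha^+,\alpha^-$. If $\alpha_{k-1}=\alpha$, then $\alpha_k=\alpha^+$ when $p\tau_c(k)\le q\tau_{3-c}(k)$, and $\alpha_k=\alpha^-$ otherwise.

Such an automaton simulates the machine. Counter values $(n_1,n_2)$ are coded by the distance $n=2^{n_1}3^{n_2}$ between the latest resets of the two timers. Letting $\alpha_2$ reset one timer gives $n=1$. The state stores the program location, $n\bmod6$, and the timer $c$ that was reset earlier. This determines which counters vanish, and hence the factor $\chi\in\{1,2,3,\frac12,\frac13\}$ for which $\chi n$ is the next code.

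The automaton repeats the test $\chi\tau_c\le(1+\chi)\tau_{3-c}$, with denominators cleared, and counts its steps modulo $6$. Since $\tau_c=n+\tau_{3-c}$, the test first succeeds at $\tau_{3-c}=\chi n$. The state entered at that stage resets timer $c$, which completes the instruction.

\emph{Step 2: The QP.}
Each stage has an index $*$ with \emph{target} $\alpha_1$, and indices $(\alpha,\pm)$ with targets $\alpha^\pm$ for every nonhalting $\alpha$. Let $U=2$, and let all lower bounds start in the working set.

Let $o_\alpha(k)$ be the sum of the variables of stage $k-1$ with target $\alpha$, where $o_\alpha(1)=0$. Let $r_c(j)$ be the sum of the variables of stage $j$ whose target resets timer $c$. With $(c,p,q)$ taken from $\alpha$, define
\[
\begin{aligned}
X_{c,p}(k)&=\sum_{j<k}16^{-p(k-j)}r_c(j),\\
D_\alpha(k)&=4X_{c,p}(k)-X_{3-c,q}(k).
\end{aligned}
\]
Define the strictly block lower triangular matrix $E$ by $(Ez)_{k,*}=0$ and $(Ez)_{k,\alpha,\pm}=-o_\alpha(k)\mp D_\alpha(k)$. Its absolute row and column sums have a computable bound independent of $N$.

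Let $H_0$ be block diagonal with blocks $\frac12(I+\mathbf1\mathbf1^T)$, and let
\[
H=H_0+\mu(E+E^T).
\]
Let all entries of $f$ equal $-\epsilon(1-\mu/2)$, except for $f_{1,*}=-\epsilon(1+\mu/2)$. The rational $\mu>0$ is taken small enough for the estimates below. All of them have computable constants independent of $N$.

\emph{Step 3: The execution.}
The first iteration releases $(1,*)$. Suppose that $n$ indices have been released, one in each stage $k\le n$ and with target $\alpha_k$, and that none has been fixed again. Then $\|H_{FF}-I\|_\infty=O(\mu)$, and the entries of $-f_F$ are $\epsilon(1+O(\mu))$. The next step is therefore a full step, after which these $n$ variables lie in $[0.9\epsilon,1.1\epsilon]$.

A fixed index in a stage $k\le n$ now has violation at most $(0.55+O(\mu))\epsilon<\epsilon$. In a stage $k>n$, the index $*$ has violation $\epsilon(1-\mu/2)$, and
\[
a_{k,\alpha,\pm}=\epsilon(1-\mu/2)+\mu\big(o_\alpha(k)\pm D_\alpha(k)\big).
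\]
Here $|D_\alpha(k)|\le0.3\epsilon$. Moreover, $o_\alpha(k)\ge0.9\epsilon$ if $(k,\alpha)=(n+1,\alpha_n)$, and $o_\alpha(k)=0$ otherwise. If $n=N$ or $\alpha_n$ is halting, all violations are thus below $\epsilon$ and the algorithm stops. Otherwise exactly the two indices $(\alpha_n,\pm)$ of stage $n+1$ have violation above $\epsilon$, and the sign of $D_{\alpha_n}(n+1)$ selects between them.

Summing the geometric series gives
\[
0.9\epsilon\le16^{p\tau_c(n+1)}X_{c,p}(n+1)\le1.2\epsilon .
\]
Since $4\cdot0.9>1.2$ and $4\cdot1.2/16<0.9$, the number $D_{\alpha_n}(n+1)$ is positive if $p\tau_c\le q\tau_{3-c}$ and negative otherwise. The released index therefore has target $\alpha_{n+1}$, which completes the induction.

No tie occurs. By Lemma~\ref{lem:exact}, $K_0(N)=1+\min\{N,n_h\}$, where $n_h\le\infty$ is the position of the halting state in the state sequence.

\emph{Step 4: Realization as MPC.}
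Let $u_k$ be stage $k$ of $z$. Let $x_k$ collect the signals $o_\alpha(k)$, the finitely many $X_{c,p}(k)$ that occur, and the indicator of $k=1$. Then $x_{k+1}=Ax_k+Bu_k$, where $A$ is diagonal with entries $0$ or $16^{-p}$. For a rational matrix $E_0$, the objective is the sum over $k$ of
\[
\tfrac14u_k^T(I+\mathbf1\mathbf1^T)u_k+\mu u_k^TE_0x_k-\epsilon(1-\mu/2)\mathbf1^Tu_k .
\]
Let $P_0-A^TP_0A=I$. Add $\frac\mu2(x_k^TP_0x_k-x_{k+1}^TP_0x_{k+1})$ to each stage cost, and take $P=\mu P_0$. The objective changes only by a constant. The resulting $Q$ has state block $\mu I$, cross block $O(\mu)$, and input block at least $(\frac12-O(\mu))I$. Hence $Q\succ0$ for small $\mu$.
\end{IEEEproof}

\section{CONCLUSION AND FUTURE WORK}
For the problem classes in Proposition~\ref{prop:mpc} and a positive termination tolerance, the active-set method changes the status of each constraint a number of times that is bounded independently of the horizon. As a result, one max-plus matrix certifies all horizons, with a bound that is attained up to an arbitrarily small residual. Without the residual, even the growth rate of the primal iteration count cannot be approximated.

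The construction has not been implemented, and its size is the main obstacle to doing so. The first half of Lemma~\ref{lem:glue} does not use the condition $R\ge2\Lambda Z/\eta$, so shorter windows still give valid upper bounds for all horizons. How good these are in practice remains to be studied. Warm starts of the dual method, and the primal method under state constraints, are not covered here. Both would need counterparts of Lemma~\ref{lem:bounded} and Theorem~\ref{thm:local}.

\begin{thebibliography}{99}
\bibitem{gi} D. Goldfarb and A. Idnani, ``A numerically stable dual method for solving strictly convex quadratic programs,'' \emph{Math. Program.}, vol.~27, 1983.
\bibitem{daqp} D. Arnstr\"om, A. Bemporad, and D. Axehill, ``A dual active-set solver for embedded quadratic programming using recursive LDL$^T$ updates,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~8, 2022.
\bibitem{km} V. Klee and G. J. Minty, ``How good is the simplex algorithm?'' in \emph{Inequalities III}, 1972.
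\bibitem{dm} Y. Disser and N. Mosis, ``Wolfe's minimum-norm-point method generalizes the simplex method,'' arXiv:2611.12680, 2026.
\bibitem{fkv} S. Fujishige, T. Kitahara, and L. A. V\'egh, ``An update-and-stabilize framework for the minimum-norm-point problem,'' arXiv:2211.02560, 2022.
\bibitem{eiqp} L. Wu, W. Xiao, and R. D. Braatz, ``EIQP: Execution-time-certified and infeasibility-detecting QP solver,'' arXiv:2502.07738, 2025.
\bibitem{zjm} M. N. Zeilinger, C. N. Jones, and M. Morari, ``Real-time suboptimal model predictive control using a combination of explicit MPC and online optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~7, 2011.
\bibitem{cb} G. Cimini and A. Bemporad, ``Exact complexity certification of active-set methods for quadratic programming,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~12, 2017.
\bibitem{aa} D. Arnstr\"om and D. Axehill, ``A unifying complexity certification framework for active-set methods for convex quadratic programming,'' arXiv:2003.07605, 2020.
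\bibitem{lpp} D. Arnstr\"om and D. Axehill, ``Lift, partition, and project: Parametric complexity certification of active-set QP methods in the presence of numerical errors,'' in \emph{Proc. IEEE CDC}, 2022.
\bibitem{wcet} D. Arnstr\"om, D. Broman, and D. Axehill, ``Exact worst-case execution-time analysis for implicit model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~10, 2024.
\bibitem{quad} J. Wikner, D. Arnstr\"om, and D. Axehill, ``On real-time feasibility of high-rate MPC using an active-set method on nano-quadcopters,'' arXiv:2603.09342, 2026.
\bibitem{mm} R. Mitze and M. M\"onnigmann, ``A dynamic programming approach to solving constrained linear-quadratic optimal control problems,'' arXiv:1910.11231, 2019.
\bibitem{lofberg} J. L\"ofberg, ``The global asymptotic stability problem for linear MPC is undecidable,'' arXiv:2609.09930, 2026.
\bibitem{saz} S. Shin, M. Anitescu, and V. M. Zavala, ``Exponential decay of sensitivity in graph-structured nonlinear programs,'' \emph{SIAM J. Optim.}, vol.~32, no.~2, 2022.
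\bibitem{gh} Y. Ginosar and R. Holzman, ``The majority action on infinite graphs: Strings and puppets,'' \emph{Discrete Math.}, vol.~215, 2000.
\bibitem{hennie} F. C. Hennie, ``One-tape, off-line Turing machine computations,'' \emph{Inf. Control}, vol.~8, 1965.
\bibitem{bk} H. L. Bodlaender and T. Kloks, ``Efficient and constructive algorithms for the pathwidth and treewidth of graphs,'' \emph{J. Algorithms}, vol.~21, 1996.
\bibitem{hss} C. Haase, S. Schmitz, and P. Schnoebelen, ``The power of priority channel systems,'' \emph{Log. Methods Comput. Sci.}, vol.~10, no.~4, 2014.
\bibitem{gac} S. Gao, J. Avigad, and E. M. Clarke, ``$\delta$-complete decision procedures for satisfiability over the reals,'' in \emph{Proc. IJCAR}, 2012.
\bibitem{minsky} M. L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{alur} R. Alur \emph{et al.}, ``The algorithmic analysis of hybrid systems,'' \emph{Theor. Comput. Sci.}, vol.~138, 1995.
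\end{thebibliography}
\end{document}
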